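# Bregman Divergence in Local Polynomial Estimation: A Necessary and Sufficient Condition for a Loss-Free Limit, and Exact Rates When It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local polynomial estimator that minimizes a Bregman divergence is known to have a normal limit that does not involve the loss, provided that the generating function $q$ has a continuous third derivative and the loss is convex in the linear predictor. We drop both assumptions, and ask only that $q''$ exist and be negative at the one value being estimated. For every such $q$ we find the exact rate of convergence and all subsequential limit laws. The loss-free limit holds if and only if an explicit roughness index tends to zero, and the usual rate holds if and only if this index is bounded. Otherwise the estimator carries an additional independent error, which can slow it almost to the rate $n^{-1/3}$. Square integrability of $q''$ gives the loss-free limit at almost every value of the regression function, and no smaller exponent of integrability does.

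**Key words and Phrases:** Asymptotic Normality; Convolution; Cube Root Asymptotics; Local Polynomial Regression; Loss Function; Non-convex Estimation.

**Short title:** Loss-Free Limits under Bregman Divergence

## 1 Introduction

Many losses used in regression and classification are Bregman divergences (BD). Each is generated by a concave function $q$, and each has the regression function $m(x)=E(Y|X=x)$ as its Bayes rule. It is natural to ask whether the choice among them affects the estimation of $m$.

Zhang and Jiang (2006, Theorem 7) showed that for local polynomial fitting it does not, to first order; see also Zhang, Jiang and Shang (2009). Fan, Heckman and Wand (1995) had obtained the same limit for local quasi-likelihood. The theorem of Zhang and Jiang assumes that $q''(m(x))<0$, that $q'''$ is continuous at $m(x)$, and that the loss is convex in the linear predictor.

Later work on nonparametric M-estimation permits less regular losses. Kong, Linton and Xia (2010) derived uniform Bahadur representations for local polynomials with a piecewise Lipschitz score. Cattaneo, Feng and Shigida (2025) treated partitioning estimators with losses that need be neither smooth nor convex. Both require an absolutely continuous loss with a smooth expected score. For a BD the expected score is $\{m(x)-\mu\}q''(\mu)$, so such conditions again force $q''$ to be smooth. The theories of Kim and Pollard (1990) and Seo and Otsu (2018) allow discontinuous criteria, under conditions that fix a cube root rate. All these conditions are sufficient ones. We know of no earlier characterization of the divergences for which the loss-free limit is valid.

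This paper gives that characterization, retaining from the three assumptions above only $q''(m(x))<0$. The loss may be non-convex, and may jump on a dense set. We obtain

- the exact rate of convergence and the limit laws for every such loss;
- necessary and sufficient conditions for the loss-free limit and for the usual rate;
- the sharp integrability threshold $q''\in L^2$ for the loss-free limit to hold at almost every value of $m(x)$.

Section 2 defines the estimator and the roughness index. Section 3 states the main results. Section 4 translates them into conditions on $q$ and works out two examples. Section 5 turns to classification, and Section 6 describes what remains open. Conditions and proofs are collected in the Appendix.

## 2 Roughness of a Bregman Divergence

### 2.1 Bregman divergence

Let $q$ be concave on an open interval $\mathcal M$, with right derivative $q'$. The divergence of Bregman (1967) is
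$$Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu).$$
The term $-q(y)$ plays no part in estimation, and is dropped if it is not finite. We have
$$Q(y,\mu)-Q(y,\nu)=Q(\nu,\mu)+(y-\nu)\{q'(\mu)-q'(\nu)\}.\tag{2.1}$$
Hence $Q(y,\mu)$ is V-shaped in $\mu$: it is non-increasing for $\mu\le y$ and non-decreasing for $\mu\ge y$.

### 2.2 Local minimum BD estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ is univariate with density $f_X$. Fix a point $x$, a link $F$, a kernel $K$, a degree $p\ge1$ and bandwidths $h=h_n$. Write
$$\eta=F(m),\qquad \beta(x)=\big(\eta^{(j)}(x)/j!\big)_{j=0}^p,\qquad H=\mathrm{diag}(1,h,\dots,h^p),$$
$$z(t)=(1,t,\dots,t^p)^T,\qquad T_i=(X_i-x)/h,\qquad a_n=(nh)^{-1/2}.$$
The criterion is
$$\ell_n(\beta)=\frac1{nh}\sum_{i=1}^nQ\{Y_i,F^{-1}(z(T_i)^TH\beta)\}K(T_i).$$
It may be discontinuous. We therefore let $\hat\beta(x)$ be any measurable point of $\{|H\beta|\le B\}$ at which $\ell_n$ is within $o_P(a_n^2)$ of its infimum over that set. Condition A7 allows $B=\infty$ for convex losses, and for binary responses when $q$ is continuous on $[0,1]$. Put $\hat m(x)=F^{-1}(\hat\beta_0(x))$.

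Define $S=\int zz^TK$, $S^*=\int zz^TK^2$, $c_p=\int t^{p+1}z(t)K(t)\,dt$ and $v(x)=\mathrm{var}(Y|X=x)\{F'(m(x))\}^2$. The bias, the centered error and the classical covariance are
$$b_n=S^{-1}c_p\frac{\eta^{(p+1)}(x)}{(p+1)!}h^{p+1},\qquad D_n=H\{\hat\beta(x)-\beta(x)\}-b_n,\qquad \Sigma=\frac{v(x)}{f_X(x)}S^{-1}S^*S^{-1}.$$
The conclusion of Zhang and Jiang's theorem, in the form reached at the end of their proof, is
$$\sqrt{nh}\,D_n\xrightarrow{\mathcal L}N(0,\Sigma).\tag{2.2}$$

### 2.3 Roughness index

Express $q'$ on the scale of the link, with unit slope at $\eta(x)$:
$$\psi(s)=\frac{F'(m(x))}{q''(m(x))}\{q'(F^{-1}(s))-q'(m(x))\},\qquad r(s)=\psi(s)-\{s-\eta(x)\}.$$
Then $\psi$ is non-decreasing and $r(s)=o(|s-\eta(x)|)$. With $\eta_n(t)=\eta(x+ht)$ and $\|g\|^2=\int g^2K^2$, let
$$\omega_n(\rho)=\sup_{|d|\le\rho}\|r(\eta_n+d)-r(\eta_n)\|,$$
where the supremum is over real numbers $d$.

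**Definition 1** *The roughness index and the critical radius are*
$$R_n=\omega_n(a_n)/a_n,\qquad \rho_n=\inf\{\rho\ge a_n:\ a_n\omega_n(\rho)\le\rho^2\}.$$

Since $\omega_n$ is non-decreasing, $a_n\omega_n(\rho_n)\le\rho_n^2$, with equality if $\rho_n>a_n$. It follows that $\rho_n=a_n$ exactly when $R_n\le1$, and that
$$a_n\omega_n(\rho_n)=\min(R_n,1)\,\rho_n^2,\qquad R_n\le(\rho_n/a_n)^2.\tag{2.3}$$

Two scales are involved. When $\eta'(x)\ne0$, the fitted values sweep an interval whose length is of order $h$. The classical error has order $a_n$, which is usually much smaller. Existence of $q''(m(x))$ controls $q'$ on the first scale only. The index $R_n$ measures, in mean square, how far its difference quotients on the second scale are from being constant.

## 3 Nonparametric Estimation under a Rough Bregman Divergence

### 3.1 Exact rate and limit laws

For $u\in\mathbb R^{p+1}$, define
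$$V_n(u)=\frac{v(x)}{f_X(x)}\,\frac{a_n^2}{\rho_n^4}\,\|r(\eta_n+\rho_nu^Tz)-r(\eta_n)\|^2 .$$

**Theorem 1** *Under Condition A of the Appendix, the following statements hold.*

*(a) Both $|D_n|/\rho_n$ and $\rho_n/|D_n|$ are bounded in probability. Moreover, $\rho_n\le\max\{a_n,o(n^{-1/3})\}$.*

*(b) Every subsequence has a further subsequence along which $a_n/\rho_n\to\gamma\in[0,1]$ and $V_n$ converges pointwise to a function $V$. Along any subsequence with these properties,*
$$\rho_n^{-1}D_n\xrightarrow{\mathcal L}\gamma Z+W,\qquad W=\arg\min_u\{\tfrac12u^TSu-\Gamma(u)\}.\tag{3.1}$$
*Here $Z\sim N(0,\Sigma)$, and $\Gamma$ is a centered continuous Gaussian process, independent of $Z$, with $\Gamma(0)=0$ and $\mathrm{var}\{\Gamma(u)-\Gamma(u')\}=V(u-u')$. The minimizer $W$ is almost surely unique, and its law is symmetric.*

*(c) If $R_n\to0$ along the subsequence, then $\gamma=1$ and $W=0$. Otherwise $P(W=0)=0$.*

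Thus roughness adds an independent error to the classical one, in the manner of the convolution theorem of Hájek (1970). When $R_n\to\infty$, the added error dominates.

### 3.2 Characterization of the loss-free limit

**Theorem 2** *Under Condition A, the following statements hold.*

*(a) The limit (2.2) holds if and only if $R_n\to0$. In that case $\sqrt{nh}\,D_n=U_n+o_P(1)$, where*
$$U_n=\frac{F'(m(x))}{f_X(x)\sqrt{nh}}\,S^{-1}\sum_{i=1}^nK(T_i)z(T_i)\{Y_i-m(X_i)\}.$$

*(b) $\sqrt{nh}\,D_n=O_P(1)$ if and only if $R_n=O(1)$.*

*(c) For $p=1$, both equivalences remain true when only the first coordinate of $D_n$, which determines $\hat m(x)$, is considered.*

The vector $U_n$ does not involve $q$. Consequently, two losses that yield the limit (2.2) also yield the same estimator up to $o_P(a_n)$.

## 4 Conditions on the Generating Function $q$

### 4.1 Square integrability is the threshold

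**Theorem 3** *Let Condition A hold, except that $K$ need only be bounded rather than Lipschitz. Each of the following implies $R_n\to0$ and (2.2).*

*(a) Either $nh^3=O(1)$, or $\eta^{(j)}(x)=0$ for $1\le j\le p$.*

*(b) The function $q'$ is absolutely continuous near $m(x)$, and*
$$\frac1\epsilon\int_{|\mu-m(x)|\le\epsilon}\{q''(\mu)-q''(m(x))\}^2d\mu\to0\quad\text{as }\epsilon\downarrow0.$$

*(c) The function $Q(y,F^{-1}(\cdot))$ is convex near $\eta(x)$ for two values $y=y_1,y_2$ with $y_1<m(x)<y_2$.*

For a bounded kernel and a monotone link, Theorem 3 contains the theorem of Zhang and Jiang. It also shows that either their smoothness assumption or their convexity assumption suffices without the other.

Condition (b) is a local form of mean square differentiability, a familiar sufficient condition in parametric M-estimation. Suppose that $q'$ is locally absolutely continuous and that $q''$ is negative and locally square integrable. By the Lebesgue differentiation theorem, (b) holds for all values of $m(x)$ outside a null set that depends only on $q$. The next result shows that the exponent 2 cannot be lowered.

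**Theorem 4** *Let $F$ satisfy A2 and have a continuous positive derivative on $\mathcal M$. Let the bandwidths satisfy A6 and $nh^3\to\infty$. Then there exist a strictly concave $q$ and a subsequence with the following properties.*

*(a) The function $q'$ is locally absolutely continuous, $q''<0$ almost everywhere, and $q''\in L^s_{\rm loc}$ for all $1\le s<2$.*

*(b) Whenever Condition A holds and $m'(x)\ne0$, $\sqrt{nh}\,|D_n|\to\infty$ in probability along the subsequence.*

For this $q$, Condition A1 holds at almost every value of $m(x)$, and at each such value even the classical rate fails. The restriction $nh^3\to\infty$ is met by the usual bandwidth $h\asymp n^{-1/(2p+3)}$.

In the next two examples we assume Condition A, $\eta(x)=0$, $\eta'(x)\ne0$, and $nh^{3+2\kappa}\to\infty$ for a constant $\kappa>0$. The loss is specified by $q'=-\psi\circ F$.

### 4.2 Bounded curvature: inflated variance

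For $0<\lambda<1$, let
$$\psi(s)=s+\lambda\int_0^s\cos(|y|^{-\kappa})\,dy.$$
Integration by parts gives $r(s)=O(|s|^{1+\kappa})$. With the identity link, $q''$ therefore exists everywhere and lies in $[-1-\lambda,-1+\lambda]$.

Since $r$ is Lipschitz, $\rho_n=O(a_n)=o(h^{1+\kappa})$. For $t\ne0$ we then have, with bounded remainder,
$$\rho_n^{-1}\{r(\eta_n+\rho_nu^Tz)-r(\eta_n)\}=\lambda u^Tz\cos(|\eta_n|^{-\kappa})+o(1).$$
Another integration by parts, away from $t=0$, gives $\int K^2(u^Tz)^2\cos(2|\eta_n|^{-\kappa})\to0$. Hence $V(u)=\frac12\gamma^2\lambda^2u^TS\Sigma Su$, and $\Gamma$ is linear. By Theorem 1,
$$\sqrt{nh}\,D_n\xrightarrow{\mathcal L}N\{0,(1+\lambda^2/2)\Sigma\}.$$
So (2.2) can fail for a generating function that is twice differentiable everywhere, with curvature bounded above and below.

### 4.3 Piecewise linear $q$: intermediate rates

Place knots at $\pm j^{-1/\kappa}$, $j\ge1$. For $0<|s|\le1$, let $\psi(s)$ be the largest knot not exceeding $s$. Elsewhere let $\psi(s)=s$. For binary responses, this loss is near $m(x)$ a weighted sum of misclassification losses with unequal costs, as in the mixture representations of Schervish (1989) and Ehm et al. (2016).

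Here $r(s)=O(|s|^{1+\kappa})$. Put $g=h^{1+\kappa}$, so that $a_n=o(g)$, and let $a_n\le\rho\le cg$ for a small constant $c$. Lemma 2(d) in the Appendix gives $\omega_n^2(\rho)=O(\rho g)$.

For the reverse bound, take a closed interval in $(0,1)$ on which $K>0$. The points $t$ of this interval for which $(\eta_n(t),\eta_n(t)+\rho]$ contains a knot have measure of order $\rho/g$. The jump of $\psi$ at that knot has order $g$. Thus $\omega_n^2(\rho)\asymp\rho g$, and
$$\rho_n\asymp(a_n^2g)^{1/3}=(h^\kappa/n)^{1/3}.$$
For $p=1$, $h=n^{-1/5}$ and $0<\kappa<1$, the exact rate is $n^{-(5+\kappa)/15}$. Every exponent between $1/3$ and the classical $2/5$ occurs. In particular, the exponent $1/3$ in Theorem 1(a) is sharp.

## 5 Applications to Classification

Let $Y$ be binary. At cost $c>m(x)$, the rule $I[\hat m(x)>c]$ has excess risk $\{c-m(x)\}P\{\hat m(x)>c\}$ at $x$. Zhang and Jiang (2006, Section 6.1) approximate this probability through (2.2). The following result identifies when that approximation is correct, and shows that roughness can only increase the limiting probability. Let $\Phi$ be the standard normal distribution function, and $e_1=(1,0,\dots,0)^T$.

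**Corollary 1** *Let Condition A hold with $p=1$ and $R_n=O(1)$. For fixed $t>0$, define $c_n$ by $F(c_n)=\eta(x)+e_1^Tb_n+ta_n$. Then*
$$\liminf_{n\to\infty}P\{\hat m(x)>c_n\}\ge\Phi(-t/\Sigma_{11}^{1/2}).$$
*The probability converges to the right side if and only if $R_n\to0$.*

By Theorem 3(c), convex margin-based losses that satisfy Condition A attain this bound.

## 6 Discussion

Our results concern one fitting point and a univariate covariate, and the necessity statements use a Lipschitz kernel. They do not cover values of $m(x)$ at which $q''$ vanishes or does not exist. The values of the second kind form a null set for every concave $q$. The misclassification loss with a single cost is excluded, since it does not identify $m(x)$. Corresponding characterizations for uniform convergence in $x$ and for varying-coefficient models remain open.

## Appendix: Proofs of Main Results

**Condition A:**

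A1. $q$ is concave on $\mathcal M$, and $q'$ is differentiable at the point $m(x)\in\mathcal M$, with $q''(m(x))<0$.

A2. $F:\mathcal M\to\mathbb R$ is an increasing bijection, continuously differentiable near $m(x)$, with $F'(m(x))>0$.

A3. $\eta^{(p+1)}$ exists near $x$ and is continuous at $x$.

A4. $f_X$ and $\mathrm{var}(Y|X=\cdot)$ are continuous and positive at $x$. The variable $Y^2$ is uniformly integrable under the conditional laws given $X=x'$, for $x'$ near $x$.

A5. $K$ is a symmetric probability density, is Lipschitz on $\mathbb R$, and vanishes outside $[-1,1]$.

A6. $nh\to\infty$ and $nh^{2p+3}=O(1)$.

A7. One of the following holds:

- (i) $|\eta(x)|<B<\infty$;
- (ii) $B=\infty$, and $Q(y,F^{-1}(\cdot))$ is convex for each $y$ in the range of $Y$;
- (iii) $B=\infty$, $\mathcal M$ is bounded, $Y$ lies in its closure, and $q$ is continuous on that closure.

**Conventions.** Write $G=F^{-1}$, $T=(X-x)/h$ and $\varepsilon=Y-m(X)$. After rescaling $q$ and adding a linear function, we may assume that $q'\circ G=-\psi$. Except in the proof of Theorem 4, we subtract a constant from $F$ so that $\eta(x)=0$; the constraint set then has $0$ as an interior point. Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $n$.

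A sequence $\rho=\rho(n)$ is *admissible* if $a_n\le\rho\to0$. A sequence of functions $\xi\in C^1[-2,2]$ is a *$\rho$-curve* if
$$\sup|\xi-\eta_n|+\sup|\xi'-\eta_n'|=O(\rho).$$
Put $\theta_n=H\beta(x)+b_n$. Since $h^{p+1}=O(a_n)$, the polynomial $\theta^Tz$ is a $\rho$-curve whenever $|\theta-\theta_n|=O(\rho)$.

Estimates proved for all such sequences are automatically uniform, because a nearly worst case can be selected for each $n$. In particular, they are uniform over $a_n\le\rho\le\kappa_n$ for any $\kappa_n\to0$. From $r(s)=o(|s|)$ we obtain, uniformly in $|t|\le2$,
$$r(s)=o(|\eta_n(t)|+\rho)\quad\text{when }s-\eta_n(t)=O(\rho).\tag{A.1}$$

Call $\eta$ *flat* if $\eta^{(j)}(x)=0$ for $1\le j\le p$. In that case $\sup|\eta_n|=O(a_n)$. Otherwise, let $k\le p$ be the order of the first non-zero derivative, and put $w(t)=h^k|t|^k$. Taylor's theorem gives, for $0<|t|\le2$,
$$|\eta_n(t)|\le Cw(t),\qquad|\eta_n'(t)|\ge cw(t)/|t|,\qquad|\eta_n''(t)|\le Cw(t)/t^2.\tag{A.2}$$

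We use three results from van der Vaart and Wellner (1996), with $\mathbb G_n$ denoting the empirical process. Our classes are jointly Borel in the observation and a Euclidean index, which supplies the required measurability.

**(P1)** (Theorems 2.6.7 and 2.14.1.) A VC-subgraph class with envelope $\bar g$ satisfies $E\sup_g|\mathbb G_ng|\le C(E\bar g^2)^{1/2}$, where $C$ depends only on the VC index.

**(P2)** (Theorems 2.6.7 and 2.11.22.) Let $\{g_{n,u}\}$ be VC-subgraph classes of bounded index, with $u$ in a Euclidean ball. Suppose that their envelopes satisfy $E\bar g_n^2=O(1)$ and $E\bar g_n^2I[\bar g_n>\epsilon\sqrt n]\to0$ for every $\epsilon>0$. Suppose also that $E(g_{n,u}-g_{n,u'})^2\to0$ whenever $u-u'\to0$, and that the covariances converge. Then $\mathbb G_ng_{n,u}$ converges weakly, in the uniform norm, to a centered continuous Gaussian process.

**(P3)** (Theorem 3.2.2.) Suppose that random criteria converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. Then every tight sequence of minimizers up to $o_P(1)$ converges in law to that minimizer.

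### Proof of Theorem 1

We need five lemmas. The first uses a change of variables in $t$ as a substitute for smoothness of $r$.

**Lemma 1** *Let $\rho$ be admissible, and let $\xi_1,\xi_2$ be $\rho$-curves.*

*(a) If $\chi$ vanishes outside $[-1,1]$ and has Lipschitz constant $O(1)$, then $\int\chi\{r(\xi_1)-r(\xi_2)\}=o(\rho)$.*

*(b) Let the function $d$ have supremum norm and Lipschitz constant $O(\rho)$. There is a measurable $\tilde d$ with $\sup|\tilde d-d|=o(\rho)$ such that*
$$\|r(\xi_1+d)-r(\xi_1)\|\le\|r(\xi_2+\tilde d)-r(\xi_2)\|+o(\rho).$$
*If $d$ is constant, we may take $\tilde d=d$.*

*Proof:* If $\eta$ is flat, both parts follow from (A.1). Otherwise, choose $\delta_n\downarrow0$ such that every value of $r$ occurring at $t$ is at most $\delta_n\{w(t)+\rho\}$ in absolute value. Define $t_n>0$ by $w(t_n)=\delta_n^{-1/2}\rho$. For $|t|\le t_n$ these values are $o(\rho)$. We may therefore assume $t_n<1$, and consider only $I=[t_n,1]$ and $-I$. The two intervals are treated alike.

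Put $\alpha(t)=\rho/w(t)$, so that $\alpha\le\delta_n^{1/2}$ on $I$. By (A.2), $|\xi_2'(t)|\ge cw(t)/t$ on $[t_n/2,2]$, and $\xi_2$ is strictly monotone there. Since $|\xi_1-\xi_2|\le C\rho$, the equation $\xi_2(\tau(t))=\xi_1(t)$ defines a $C^1$ map $\tau$ on $I$, with $|\tau(t)-t|\le Ct\alpha(t)$. Again by (A.2),
$$|\xi_1'(t)-\xi_2'(\tau(t))|\le Cw(t)t^{-2}|\tau(t)-t|+C\rho\le C\alpha(t)w(t)/t.$$
As $\tau'=\xi_1'/\xi_2'(\tau)$, this gives $|\tau'-1|\le C\alpha$. Hence, on $I$,
$$\chi=\chi(\tau)\tau'+O(\alpha),\qquad K=K(\tau)(\tau')^{1/2}+O(\alpha).\tag{A.3}$$
The product of $\alpha(t)$ and any value of $r$ occurring at $t\in I$ is $O(\delta_n\rho)$.

For (a), the first identity in (A.3) and a change of variables yield
$$\int_I\chi\,r(\xi_1)=\int_{\tau(I)}\chi\,r(\xi_2)+o(\rho).$$
The sets $I$ and $\tau(I)$ differ only between $t$ and $\tau(t)$ for $t\in\{t_n,1\}$. Each of these two intervals has length $O(\alpha(t))$, and $|r(\xi_2)|\le C\delta_nw(t)$ on it. Their contribution is $o(\rho)$.

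For (b), put $\tilde d=d\circ\tau^{-1}$ on the images of $I$ and $-I$, which are disjoint, and $\tilde d=d$ elsewhere. Then $|\tilde d-d|\le C\rho\delta_n^{1/2}$. The second identity in (A.3), the triangle inequality and the same change of variables give the claim. ∎

**Lemma 2** *Let $\rho$ be admissible, and let $\xi,\xi_1,\xi_2$ be $\rho$-curves. Write $\Omega=\rho+\omega_n(\rho)$.*

*(a) $\omega_n(2\rho)\le2\omega_n(\rho)+o(\rho)$.*

*(b) If $d$ is measurable and $\sup|d|=o(\rho)$, then $\|r(\xi+d)-r(\xi)\|=o(\Omega)$.*

*(c) For bounded $u$, $\|r(\xi_1+\rho u^Tz)-r(\xi_1)\|=\|r(\xi_2+\rho u^Tz)-r(\xi_2)\|+o(\Omega)$.*

*(d) $\omega_n^2(\rho)\le C\rho\sup_{|s|\le C(h+\rho)}|r(s)|$.*

*Proof:* For (a), split an increment into two halves and apply Lemma 1(b) to the second half.

For (b), fix an integer $J$. The functions $\psi(\eta_n+(j+1)\rho/J)-\psi(\eta_n+j\rho/J)$, $0\le j<J$, are non-negative. The sum of their squares is thus at most the square of their sum, and one of them has norm at most $CJ^{-1/2}\Omega$. Increments of $\psi$ and of $r$ over a step $\rho/J$ differ by $\rho/J$. So Lemma 1(b), applied to $\xi$ and to $\xi-\rho/J$, gives
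$$\|\psi(\xi+\rho/J)-\psi(\xi-\rho/J)\|\le CJ^{-1/2}\Omega+o(\rho).$$
By monotonicity, $|r(\xi+d)-r(\xi)|\le\psi(\xi+\rho/J)-\psi(\xi-\rho/J)+\rho/J$ for large $n$. Let $n\to\infty$ and then $J\to\infty$.

For (c), apply Lemma 1(b) with $d=\rho u^Tz$, and use (b) to replace $\tilde d$ by $d$. Then exchange $\xi_1$ and $\xi_2$.

For (d), let $0\le d\le\rho$ and $g=r(\eta_n+d)-r(\eta_n)$. Since $g\ge-d$, we have $|g|\le g+2d$. Lemma 1(a) gives $\int K^2|g|\le C\rho$, whence $\|g\|^2\le C\rho\sup|g|$. Negative $d$ is handled in the same way. ∎

Define the centered loss and criterion by
$$L_\theta=K(T)\big[Q\{Y,G(\theta^Tz(T))\}-Q\{Y,m(X)\}\big],\qquad M_n(\theta)=\frac{F'(m(x))}{f_X(x)\,nh}\sum_{i=1}^nL_\theta(X_i,Y_i).$$
With $\xi=\theta^Tz$ and all functions evaluated at $T$, (2.1) gives
$$L_\theta=K\Big[\int_{\eta_n}^{\xi}\{\psi(\xi)-\psi(s)\}\,dG(s)-\varepsilon\{\psi(\xi)-\psi(\eta_n)\}\Big].\tag{A.4}$$
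The integral equals $Q\{G(\eta_n),G(\xi)\}$, and lies between $0$ and $|G(\xi)-G(\eta_n)|\,|\psi(\xi)-\psi(\eta_n)|$.

The class $\{L_\theta\}$ is VC-subgraph, with index bounded in terms of $p$. Indeed, fix an observation and a level $l$. By the V-shape, $\{\theta:L_\theta\le l\}$ is the set on which $\theta^Tz(T)$ belongs to some interval. Any $J$ such sets produce only $O(J^{p+1})$ membership patterns. The same argument applies after subtracting a fixed function, or after truncating the fitted value to an interval.

**Lemma 3** *For admissible $\rho$, uniformly in $|\theta-\theta_n|\le\rho$,*
$$EM_n(\theta)-EM_n(\theta_n)=\tfrac12(\theta-\theta_n)^TS(\theta-\theta_n)+o(\rho^2).$$
*Moreover, $E\sup_{|\theta-\theta_n|\le\rho}|M_n(\theta)-EM_n(\theta)|\le Ca_n\{\rho+\omega_n(\rho)\}$.*

*Proof:* Put $d=\theta^Tz-\eta_n$. The oriented integral in (A.4) has only non-negative contributions. We may therefore replace $G'(s)$ by $G'(0)$, and $f_X(x+ht)$ by $f_X(x)$, at the cost of a factor $1+o(1)$. This gives
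$$EM_n(\theta)=\{1+o(1)\}\Big[\frac12\int Kd^2+\int_0^1\!\!\int Kd\,\{r(\eta_n+d)-r(\eta_n+\lambda d)\}\,dt\,d\lambda\Big].$$
The second term is $o(\rho^2)$, by Lemma 1(a) with $\chi=Kd/\rho$. Next write $d=(\theta-\theta_n)^Tz+d_0$, where $d_0=\theta_n^Tz-\eta_n$. The definition of $b_n$ gives $\int Kzd_0=o(h^{p+1})=o(\rho)$. The first claim follows.

For a fixed $C_1$, we have $|d|\le C_1\rho$ on $[-1,1]$. Let $\Delta_\rho=\psi(\eta_n+C_1\rho)-\psi(\eta_n-C_1\rho)$. By (A.4) and Lemma 2(a),
$$|L_\theta|\le K(T)(|\varepsilon|+C\rho)\Delta_\rho(T),\qquad\|\Delta_\rho\|\le C\{\rho+\omega_n(\rho)\}.\tag{A.5}$$
Now (P1) gives the second claim. ∎

**Lemma 4** $D_n\to0$ *in probability.*

*Proof:* Fix $\kappa>0$. We have $\int K(\theta^Tz)^2\ge c|\theta|^2$, and $|\theta^Tz|\le C|\theta|$ on $[-1,1]$. So for some $c_0>0$ and all $|\theta|\ge\kappa$, the set $\{t:|\theta^Tz(t)|\ge c_0\kappa\}$ has $K$-measure at least $c_0$. By A1, $Q\{m(x),G(\pm c_0\kappa)\}>0$. The V-shape and the continuity of $Q$ in its first argument now give
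$$\inf_{|\theta|\ge\kappa}EM_n(\theta)\ge c_\kappa>0.\tag{A.6}$$
On bounded sets of $\theta$, the class has envelope $CK(T)(1+|\varepsilon|)$. By (P1), $M_n-EM_n=O_P(a_n)$ uniformly on such sets. Also, $\theta_n\to0$ and $M_n(\theta_n)=o_P(1)$. This proves the lemma under A7(i).

Under A7(ii), convexity extends the positive lower bound for $M_n(\theta)-M_n(\theta_n)$ from $|\theta|=\kappa$ to $|\theta|\ge\kappa$.

Under A7(iii), let $\mu^J$ be the point nearest to $\mu$ in a compact interval $J\subset\mathcal M$ that contains $G(\pm c_0\kappa)$. The V-shape and $Q\ge0$ imply
$$Q(y,\mu)\ge Q(y,\mu^J)-Q(y,y^J).$$
Since $q'(m(x))=0$, the last term is at most $q(y^J)-q(y)$. This tends to zero uniformly as $J\uparrow\mathcal M$. The truncated criterion satisfies (A.6) with the same $c_\kappa$. By (P1), it is within $O_P(a_n)$ of its mean uniformly over all $\theta$. Taking $J$ large proves the lemma. ∎

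The uniqueness argument in the next lemma uses the link between uniqueness of a maximizer and differentiability of the maximum, as in Pimentel (2014). A counting argument over shifts, related to the one in part (b), appears in Cattaneo, Cox, Jansson and Nagasawa (2025).

**Lemma 5** *Let $\Gamma$ be a centered continuous Gaussian process with $\Gamma(0)=0$ and $\mathrm{var}\{\Gamma(u)-\Gamma(u')\}=V(u-u')$. Suppose that $\Gamma(u)=o(|u|^2)$ almost surely as $|u|\to\infty$.*

*(a) The minimizer $W$ in (3.1) is almost surely unique, and its law is symmetric.*

*(b) If $V\not\equiv0$, then $P(W=0)=0$.*

*(c) If $p=1$ and $V(se_1)>0$ for some $s$, then $P(e_1^TW\ne0)>0$.*

*Proof:* For each $y$, the process $\Gamma_y=\Gamma(y+\cdot)-\Gamma(y)$ has the law of $\Gamma$. So does $u\mapsto\Gamma(-u)$, which gives the symmetry.

(a) The function $\Pi(y)=\max_u\{u^TSy-\frac12u^TSu+\Gamma(u)\}$ is finite and convex. Each maximizer $u$ supplies a subgradient $Su$, so the maximizer is unique wherever $\Pi$ is differentiable. By Fubini's theorem, this happens almost surely at some fixed $y$. Completing the square gives uniqueness in (3.1) for $\Gamma_y$, and hence for $\Gamma$.

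(b) Let $E_y$ be the event that $\Gamma_y(u)\le\frac12u^TSu$ for all $u$. Then $P(E_y)=P(W=0)$. On $E_y\cap E_{y'}$ we have $|\Gamma(y)-\Gamma(y')|\le C|y-y'|^2$.

Choose $u$ with $V(u)>0$. The triangle inequality gives $V(u/l)^{1/2}\ge V(u)^{1/2}/l$ for integers $l\ge1$. Hence $P(E_y\cap E_{y+u/l})\le C/l$. Apply this to all pairs among the points $iu/j$, $1\le i\le J$, and let $j\to\infty$ through multiples of $J!$. Bonferroni's inequality yields $JP(W=0)\le1$ for every $J$.

(c) Here $S=\mathrm{diag}(1,\mu_2)$, with $\mu_2=\int t^2K$. Let $\bar\Gamma(s)=\max_y\{\Gamma(s,y)-\mu_2y^2/2\}$, and suppose that $e_1^TW=0$ almost surely. Applying this to $\Gamma_{s_0e_1}$ shows that, for each $s_0$ and $s_1$,
$$\bar\Gamma(s_1)-\bar\Gamma(s_0)\le(s_1-s_0)^2/2\quad\text{almost surely}.$$
Summing over finer and finer partitions of the interval from $0$ to $s$ gives
$$\Gamma(s,0)\le\bar\Gamma(s)\le\bar\Gamma(0)\quad\text{almost surely}.\tag{A.7}$$

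Regard $\Gamma$ as an element of the separable Banach space of continuous functions $g(u)=o(|u|^2)$, with norm $\sup|g(u)|/(1+|u|^2)$. The support of a centered Gaussian law on such a space is a linear subspace (Bogachev, 1998, Theorem 3.6.1). As $V(se_1)>0$, the support contains a $g$ with $g(0,0)=0$ and $g(s,0)>0$.

By continuity and the growth bound, $\max_y\{\epsilon g(0,y)-\mu_2y^2/2\}=o(\epsilon)$ as $\epsilon\downarrow0$. So for small $\epsilon$, the path $\epsilon g$ strictly violates (A.7), and so does every path in a neighborhood of it. That neighborhood has positive probability, a contradiction. ∎

We now prove the theorem in five steps.

*Step 1: size of $\rho_n$.* Since $\omega_n(a_n^{1/2})\to0$, we have $\rho_n\le a_n^{1/2}$, and $\rho_n$ is admissible. If $\rho_n>a_n$, then (2.3) and Lemma 2(d) give
$$\rho_n^4=a_n^2\omega_n^2(\rho_n)=o\{a_n^2\rho_n(h+\rho_n)\}.$$
Thus $\rho_n^3=o(1/n)+o(\rho_n^3)$, which means that $\rho_n=o(n^{-1/3})$.

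*Step 2: upper bound on the error.* Define
$$\mathbb M_n(u)=\rho_n^{-2}\{M_n(\theta_n+\rho_nu)-M_n(\theta_n)\},\qquad\mathbb X_n=\mathbb M_n-E\mathbb M_n.$$
By Lemma 4, there is $\kappa_n\to0$ with $\kappa_n\ge\rho_n^{1/2}$ and $P(|D_n|>\kappa_n)\to0$. Consider integers $j\ge0$ with $2^j\rho_n\le2\kappa_n$. Iterating Lemma 2(a) gives $\omega_n(2^j\rho_n)\le2^j\{\omega_n(\rho_n)+j\rho_n\}$. Lemma 3 and (2.3) then give
$$E\sup_{|u|\le2^j}|\mathbb X_n(u)|\le C(j+2)2^j,\qquad\inf_{2^{j-1}<|u|\le2^j}E\mathbb M_n(u)\ge c\,4^j.\tag{A.8}$$
Since $\mathbb M_n(D_n/\rho_n)\le o_P(1)$, Markov's inequality on each shell yields
$$P(|D_n|>2^J\rho_n)\le C\sum_{j>J}(j+2)2^{-j}+o(1).$$
Hence $D_n=O_P(\rho_n)$.

*Step 3: convergence of the criterion.* We have $\mathbb X_n(u)=\mathbb G_ng_{n,u}$, where
$$g_{n,u}=\frac{F'(m(x))}{f_X(x)}\,\frac{L_{\theta_n+\rho_nu}-L_{\theta_n}}{\sqrt n\,h\rho_n^2}.$$
Fix a ball $|u|\le2^j$, and put $\Delta=\Delta_{2^j\rho_n}$. By (2.3),
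$$a_n\rho_n^{-2}\{\rho_n+\omega_n(\rho_n)\}\le2.\tag{A.9}$$
By (A.5), an envelope is $\bar g_n=CK(T)(1+|\varepsilon|)\Delta(T)/(\sqrt n\,h\rho_n^2)$. It satisfies
$$E\bar g_n^2\le Ca_n^2\rho_n^{-4}\|\Delta\|^2=O(1).$$
Since $\psi$ is continuous at $0$ and $a_n\le\rho_n$, we also have $\bar g_n/\sqrt n\le o(1)(1+|\varepsilon|)$. The Lindeberg condition in (P2) follows from A4.

Write $\xi_u=(\theta_n+\rho_nu)^Tz$. The integral term in (A.4) is $O(\rho_n\Delta)$, so
$$E(g_{n,u}-g_{n,u'})^2=\frac{v(x)}{f_X(x)}\frac{a_n^2}{\rho_n^4}\big\|\rho_n(u-u')^Tz+r(\xi_u)-r(\xi_{u'})\big\|^2+o(1).$$
Expand the square. The cross term contributes $o(1)$, by Lemma 1(a) with $\chi=K^2(u-u')^Tz$. The term in $r$ is evaluated by Lemma 2(c) and (A.9). Uniformly on the ball,
$$E(g_{n,u}-g_{n,u'})^2=\frac{a_n^2}{\rho_n^2}(u-u')^TS\Sigma S(u-u')+V_n(u-u')+o(1).\tag{A.10}$$

By (A.5), (A.9) and Lemma 2(b), the functions $V_n$ are bounded and asymptotically equicontinuous on compact sets. Hence the subsequences in part (b) exist, and along them $V_n\to V$ locally uniformly. Fix such a subsequence. Lemma 3 gives $E\mathbb M_n(u)\to\frac12u^TSu$ locally uniformly, and in particular $Eg_{n,u}\to0$. Since $g_{n,0}=0$, (A.10) shows that the covariances converge. By (P2), $\mathbb X_n$ converges on every ball to a continuous Gaussian process $\mathbb X$.

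The kernel $\{V(u)+V(u')-V(u-u')\}/2$ is the limit of the Gram kernels of the rescaled functions $r(\xi_u)-r(\xi_0)$. It is therefore the covariance of a centered Gaussian process $\Gamma$, which we take independent of $Z$. By (A.10), $\mathbb X(u)$ has the same finite-dimensional laws as $-\gamma u^TSZ-\Gamma(u)$. So $\Gamma$ has a continuous version.

The first bound in (A.8) passes to the limit. It implies that $\sum_j4^{-j}\sup_{|u|\le2^j}|\mathbb X(u)|<\infty$ almost surely, and hence that $\Gamma(u)=o(|u|^2)$.

*Step 4: the limit law.* The limit of $\mathbb M_n(u)$ is $\frac12u^TSu-\gamma u^TSZ-\Gamma(u)$. At $u=\gamma Z+y$ it equals, up to a term free of $y$,
$$\tfrac12y^TSy-\{\Gamma(\gamma Z+y)-\Gamma(\gamma Z)\}.$$
Given $Z$, the process in braces has the law of $\Gamma$. By Lemma 5(a), the minimizing $y$ is unique, is independent of $Z$, and has the law of $W$. Step 2 and (P3) now prove part (b).

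*Step 5: part (c) and the lower bound on the error.* By (2.3),
$$\sup_{|s|\le1}V_n(se_1)=\frac{v(x)}{f_X(x)}\min(R_n,1)^2.\tag{A.11}$$
If $R_n\not\to0$ along the subsequence, then $V(se_1)>0$ for some $s$. Lemma 5(b) gives $P(W=0)=0$.

Suppose instead that $R_n\to0$, so that $\rho_n=a_n$ for large $n$. Monotonicity of $\psi$ gives, for any $\rho>0$ and integer $J\ge1$,
$$\sup_{|d|\le\rho}|r(\eta_n+d)-r(\eta_n)|\le\frac\rho J+\sum_{|j|\le J}|r(\eta_n+j\rho/J)-r(\eta_n)|.\tag{A.12}$$
Take $\rho=Ca_n$, for which $\omega_n(\rho)=o(a_n)$ by Lemma 2(a). As $J$ is arbitrary, the left side has norm $o(a_n)$. Thus $V\equiv0$ and $W=0$, which proves (c).

Finally, $\gamma Z+W$ never has an atom at $0$. For $\gamma>0$ it has a density. For $\gamma=0$ we have $R_n>1$ eventually, and (c) applies. Since every subsequence has a further subsequence with such a limit, $\rho_n/|D_n|=O_P(1)$. ∎

### Proof of Theorem 2

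We first note that $R_n=O(1)$ if and only if $\rho_n=O(a_n)$. One direction is (2.3). For the other, Lemma 2(a) gives $\omega_n(2^ja_n)\le2^ja_n\{R_n+o(1)\}$ for fixed $j$. So $\rho_n\le2^ja_n$ for large $n$, once $2^j>\limsup R_n$. Part (b) now follows from Theorem 1(a).

If $R_n\to0$, Theorem 1 gives (2.2). The calculation leading to (A.10) also shows that $\mathbb X_n(u)+u^TSU_n$ has variance $V_n(u)+o(1)\to0$. By asymptotic equicontinuity,
$$\mathbb M_n(u)=\tfrac12u^TSu-u^TSU_n+o_P(1)$$
uniformly on compact sets. Both $\hat u=D_n/a_n$ and $U_n$ are tight, and $\mathbb M_n(\hat u)\le\mathbb M_n(U_n)+o_P(1)$. Therefore $(\hat u-U_n)^TS(\hat u-U_n)=o_P(1)$.

Conversely, suppose that (2.2) holds. By part (b), $\gamma>0$ along every subsequence of the kind in Theorem 1(b). So $Z+W/\gamma$ has the law of $Z$. The summands are independent, and the characteristic function of $Z$ has no zeros. Hence $W=0$ almost surely. By Theorem 1(c), $R_n\to0$ along every such subsequence, and so along the whole sequence.

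For part (c), only necessity needs proof. Consider a subsequence of the kind in Theorem 1(b) on which $R_n$ is bounded away from zero. By (A.11) and Lemma 5(c), $P(e_1^TW\ne0)>0$. If $\gamma>0$, the characteristic function argument shows that $e_1^TD_n/a_n$ does not converge to $N(0,\Sigma_{11})$. If $\gamma=0$, then $e_1^TD_n/a_n$ is not tight. By (2.3), the second case occurs along some subsequence whenever $R_n$ is unbounded. ∎

### Proof of Theorem 3

We shall show that, for every admissible $\rho$,
$$\sup_{|d|\le\rho}\int_{-1}^1\{r(\eta_n+d)-r(\eta_n)\}^2dt=o(\rho^2).\tag{A.13}$$
This gives $R_n\to0$. By (A.12), the supremum in (A.13) can also be moved inside the integral. Lemma 1 then holds trivially for bounded $K$ and $\chi$. The Lipschitz property of $K$ was used only through that lemma, so (2.2) follows.

Under (a), $\sup|\eta_n|=O(a_n)$, and (A.13) follows from (A.1).

Under (b), a change of variables shows that $r$ is absolutely continuous near $0$, with
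$$\int_{-\epsilon}^\epsilon r'(s)^2ds=o(\epsilon).\tag{A.14}$$
We may assume that $\eta$ is not flat. Define $t_0>0$ by $w(t_0)=\rho$. By (A.1), the range $|t|\le t_0$ contributes $o(\rho^2)$ to (A.13). For $t_0\le t\le1$, the Cauchy–Schwarz inequality and (A.2) give
$$\begin{aligned}\int_t^{2t}\{r(\eta_n+d)-r(\eta_n)\}^2&\le\rho\int_{-\rho}^\rho\int_t^{2t}r'(\eta_n(s)+y)^2\,ds\,dy\\&\le\frac{C\rho^2t}{w(t)}\int_{|s|\le Cw(t)}r'(s)^2ds=o(\rho^2t),\end{aligned}$$
uniformly in $t$ and $d$. Sum over $t=2^jt_0\le1$, and treat negative $t$ in the same way. This proves (A.13).

Under (c), the difference $Q(y_1,G)-Q(y_2,G)$ equals $(y_2-y_1)\psi$ plus a constant. So $\psi$ is Lipschitz near $0$. Wherever $\psi'$ exists, $Q(y_i,G)$ has derivative $(G-y_i)\psi'$, and this derivative is non-decreasing. Comparing with $s=0$, where $\psi'(0)=1$, shows that $\psi'(s)$ lies between
$$\frac{m(x)-y_1}{G(s)-y_1}\qquad\text{and}\qquad\frac{y_2-m(x)}{y_2-G(s)}.$$
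Bounds of this kind for smooth binary losses are due to Reid and Williamson (2010). Both ratios tend to $1$ as $s\to0$. Thus (A.14) holds, and the previous argument applies. ∎

### Proof of Theorem 4

Since $a_n/h\to0$, we can choose a subsequence $n_j$ on which $h\le1$ and $\epsilon_j=(a_{n_j}/h_{n_j})^{1/2}\le2^{-j}$, $j\ge1$. Put $l_j=\epsilon_jh_{n_j}$, so that $a_{n_j}=\epsilon_jl_j$. Let $g_j=j\epsilon_j^{-1/2}$ on $\bigcup_{i\in\mathbb Z}[il_j,il_j+2a_{n_j}]$, and $g_j=0$ elsewhere.

On any bounded interval, the $L^s$ norm of $g_j$ is at most $Cj\epsilon_j^{1/s-1/2}$. These bounds are summable for $1\le s<2$. Define
$$\Psi(y)=y+\int_0^y\sum_jg_j,\qquad q'=-\Psi\circ F.$$
Then part (a) holds.

Now let Condition A hold with $m'(x)\ne0$. Then $\psi=\{\Psi-\Psi(\eta(x))\}/\Psi'(\eta(x))$. Take $n=n_j$, and a closed interval $I$ on which $K>0$. On $I$ we have $|\eta_n'|\asymp h$, while $l_j=o(h)$. Hence the points $t\in I$ with $\eta_n(t)\in\bigcup_i[il_j,il_j+a_n]$ have measure at least $c\epsilon_j$. At each of them, for large $j$,
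$$r(\eta_n+a_n)-r(\eta_n)\ge cj\epsilon_j^{-1/2}a_n.$$
Thus $R_{n_j}\ge cj$. By (2.3), $\rho_n/a_n\to\infty$ along the subsequence, and Theorem 1(a) gives part (b). ∎

### Proof of Corollary 1

The event in question is $\{e_1^TD_n/a_n>t\}$. Take a subsequence of the kind in Theorem 1(b). Since $R_n=O(1)$, we have $\gamma>0$. Put $\sigma=\Sigma_{11}^{1/2}$ and $\zeta=|e_1^TW|/\gamma$. By independence and the symmetry of $W$, the probability converges to
$$\frac12E\Big\{\Phi\Big(\frac{\zeta-t}\sigma\Big)+\Phi\Big(\frac{-\zeta-t}\sigma\Big)\Big\}.$$
For $t>0$, the expression in braces is strictly increasing in $\zeta\ge0$. The limit is therefore at least $\Phi(-t/\sigma)$, with equality if and only if $e_1^TW=0$ almost surely. By Theorem 1(c), (A.11) and Lemma 5(c), this happens exactly when $R_n\to0$ along the subsequence. ∎
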